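# A Short Proof of Uniform Convergence for Covariate Balancing with the Supremum of Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The CBSupIPM estimator of an average dose–response function (ADRF) uses weights that balance single ReLU units at every treatment level. We give a short proof of its uniform convergence rate, for all smoothness orders of the response surface and the balancing score. Taylor's formula and Plancherel's identity show directly that balancing ReLU units also balances Hölder functions. Comparing the fitted weights with the inverse of a kernel-smoothed propensity score reduces the optimization step to one centered average. Every stochastic term is then handled by Bernstein's inequality on a single grid.

## 1 Introduction

Balancing weights reduce confounding by matching the averages of chosen test functions. The response surface is usually not one of these functions, so a convergence proof must transfer balance from the test functions to the surface. With a continuous treatment, it must do so at all treatment levels at once.

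Anonymous (2027) introduces CBSupIPM and gives a uniform rate for its ADRF estimator in Theorem 4.1 of that paper. The existing tools for such a result are substantial. The transfer inequality (Park et al., 2025) is the dual of an approximation theorem for shallow networks, established with spherical harmonics or Radon inversion. Suprema of kernel averages are usually controlled by entropy-based maximal inequalities (Chernozhukov et al., 2014).

This note proves the same rate without those tools. First, we prove the transfer inequality in two paragraphs, with no case distinction in the smoothness. Second, we bound the minimized empirical risk directly, with no population risk and no uniform law of large numbers for the risk over the network class. Third, we show that the number of network parameters matters in only one error term. The complete proof is in Appendix A. Beyond textbook facts, it cites only the standard approximation theorem for deep ReLU networks.

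The version of Anonymous (2027) available to us names its eight regularity conditions but omits the appendix that states them. Section 4 therefore gives our own explicit form of each. Hölder smoothness of the response surface can be read in two coordinate systems, and we prove the theorem under both readings.

## 2 Preliminaries

### 2.1 Notation and assumptions

The data are i.i.d. copies $(X_i,T_i,Y_i)$, $i\le n$, of $(X,T,Y)$. Here $X\in\mathcal X\subseteq[-1,1]^m$, and $T$ lies in a compact interval $\mathcal T$. Thus $m$ is the source's $d_X$, and we put $d=m+1$. Under weak unconfoundedness and overlap, the response surface and the ADRF are

$$f^*(x,t)=\mathbb E[Y\mid X=x,T=t],\qquad \mu(t)=\mathbb E f^*(X,t).$$

Let $\varepsilon=Y-f^*(X,T)$ and $\mathcal T_\epsilon=\{t:[t-\epsilon,t+\epsilon]\subseteq\mathcal T\}$.

We write $\nu(g)=\int g\,d\nu$ and denote the Euclidean unit ball of $\mathbb R^m$ by $\mathbb B$. The Hölder norm $\|g\|_{C^\alpha}$ controls the derivatives up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder constants of those of order $k$. The constant $C$ may change between occurrences.

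The relation $a\lesssim b$ means $a\le C(\log n)^C b$, uniformly in $x$ and $t$. In particular, an assumption $a\lesssim1$ allows both constant bounds and logarithmically growing ones.

### 2.2 The CBSupIPM estimator

The map $\psi(x)=x\|x\|_\infty/\|x\|_2$, with $\psi(0)=0$, is a bijection from the cube onto $\mathbb B$. Define

$$\mathcal G=\{z\mapsto(\gamma^\top z+b)_+:\|\gamma\|_2=1,\ |b|\le1\},\qquad \mathcal F=\{g\circ\psi:g\in\mathcal G\}.$$

Members of $\mathcal F$ take values in $[0,2]$. Let $K_h(u)=K(u/h)/h$. For any score function $s(x,t)$, put

$$A_i^s(t)=\frac{K_{h_n}(T_i-t)e^{s(X_i,t)}}{\sum_jK_{h_n}(T_j-t)e^{s(X_j,t)}},\qquad 
\widehat R(s)=\sup_{t\in\mathcal T_{\epsilon_n}}\sup_{f\in\mathcal F}\Big|\sum_i\Big(A_i^s(t)-\frac1n\Big)f(X_i)\Big|.$$

Set $A_i^s(t)=1/n$ if the denominator vanishes. The fitted score $\hat s$ is a minimizer of $\widehat R$ over a network class $\mathcal S_n$, chosen measurably from $(X_i,T_i)_{i\le n}$. The ADRF estimator is $\hat\mu(t)=\sum_iA_i^{\hat s}(t)Y_i$.

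### 2.3 Review of related arguments

Park et al. (2025, Theorem 2) bound the Hölder integral probability metric (IPM) by a power of the ReLU IPM. Our Proposition 3.1 is their inequality with an extra logarithm, which lets one argument include the critical order $\alpha=(m+3)/2$. The corresponding approximation bounds were obtained with spherical harmonics by Bach (2017) and Yang & Zhou (2024).

The simplest earlier route we know is that of Mao et al. (2024), who embed a Sobolev space into the variation space of shallow networks. Our argument is dual to theirs and shares its use of Taylor's formula and Plancherel's identity. Working with measures removes the Radon inversion, the estimate of a polynomial remainder, and the limiting argument in the variation space. Gerber et al. (2023) use a similar Fourier comparison for half-space discriminators, and Bobkov & Götze (2025) compare Zolotarev distances with their projected versions.

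The statistical devices are also classical. Error decompositions for balancing weights appear in Huling et al. (2024) and Anonymous (2027). Our comparison weights adapt the propensity score of Rosenbaum & Rubin (1983) to a kernel window.

## 3 Error Control using the Supremum of IPMs

### 3.1 Error decomposition and bias control

With $A_i=A_i^{\hat s}(t)$,

$$
\begin{aligned}
\hat\mu(t)-\mu(t)={}&\underbrace{\sum_i\Big(A_i-\frac1n\Big)f^*(X_i,t)}_{\text{I: imbalance}}
+\underbrace{\frac1n\sum_if^*(X_i,t)-\mu(t)}_{\text{II: sampling}}\\
&+\underbrace{\sum_iA_i\{f^*(X_i,T_i)-f^*(X_i,t)\}}_{\text{III: smoothing}}
+\underbrace{\sum_iA_i\varepsilon_i}_{\text{IV: noise}}.
\end{aligned}\tag{1}
$$

The next proposition bounds the imbalance in terms of $\widehat R(\hat s)$. For $\alpha>0$, let

$$q=q_\alpha=\min\Big\{1,\frac{2\alpha}{m+3}\Big\}.$$

**Proposition 3.1.** *Let $\nu$ be a difference of two probability measures on $\mathbb B$, and let $\delta>0$ satisfy $\sup_{g\in\mathcal G}|\nu(g)|\le\delta$. Then, for every $g\in C^\alpha(\mathbb B)$,*

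$$|\nu(g)|\le C_{m,\alpha}\,\|g\|_{C^\alpha}\,\delta^{q}\log(2+1/\delta).$$

The proof is in Appendix A.1.

### 3.2 Control of random averages

**Lemma 3.2.** *Let $\Lambda\ge n\ge2$ and $M\ge1$. Let $Z_1,\dots,Z_n$ be independent random functions on $\Theta\subseteq[-\Lambda,\Lambda]^k$, each $\Lambda$-Lipschitz in the maximum norm. Suppose that $|Z_i(\theta)|\le M$ and $n^{-1}\sum_i\mathbb EZ_i(\theta)^2\le\sigma^2$ for all $\theta$. With probability at least $1-2/n$,*

$$\sup_{\theta\in\Theta}\Big|\frac1n\sum_i\{Z_i(\theta)-\mathbb EZ_i(\theta)\}\Big|\le C\Big(\sigma\sqrt{\frac{k\log\Lambda}{n}}+M\frac{k\log\Lambda}{n}\Big).$$

The proof is in Appendix A.2.

## 4 Uniform Consistency of the CBSupIPM Estimator

**Assumption 4.1 (Response surface).** For some $\alpha>0$, one of the following holds:

- (a) $\|f^*(\psi^{-1}(\cdot),t)\|_{C^\alpha(\mathbb B)}\lesssim1$;
- (b) $\|f^*(\cdot,t)\|_{C^\alpha([-1,1]^m)}\lesssim1$.

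Version (a) measures smoothness in the coordinates used by the discriminators, which is where the inequality of Park et al. applies. Since $\psi$ is bi-Lipschitz, the two versions agree for $\alpha\le1$. They differ for $\alpha>1$ when $m\ge2$, because $\psi$ has kinks.

**Assumption 4.2 (Treatment smoothness).** $\|f^*(x,\cdot)\|_{C^2(\mathcal T)}\lesssim1$.

**Assumption 4.3 (Noise).** $\mathbb E[\varepsilon^2\mid X,T]\lesssim1$, and $n\,\mathbb P(|\varepsilon|>\tau_n)\to0$ for some $\tau_n\lesssim\sqrt{nh_n}$.

The tail condition holds for bounded, sub-Gaussian and sub-exponential noise. It also holds if $\mathbb E|\varepsilon|^a<\infty$ and $n^{2/a}\lesssim nh_n$.

**Assumption 4.4 (Kernel).** $K$ is a symmetric Lipschitz probability density with finite second moment, and $(1+|u|)K(u)$ is bounded.

**Assumption 4.5 (Treatment density).** On the interior of $\mathcal T$, the law of $T$ given $X=x$ has a density $p(\cdot\mid x)$ with $\|p(\cdot\mid x)\|_{C^2}\lesssim1$. The marginal density satisfies $p_T\gtrsim1$ on $\mathcal T_{\epsilon_n}$. Atoms at the endpoints are allowed.

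**Assumption 4.6 (Balancing score).** For some $\beta>0$, there is an exactly balancing score $s^*\in C^\beta([-1,1]^m\times\mathcal T)$. That is, $e^{s^*(x,t)}p(t\mid x)=c(t)$ does not depend on $x\in\mathcal X$.

**Assumption 4.7 (Networks).** $\mathcal S_n$ consists of the ReLU networks of depth $L_n$ and width $H_n\to\infty$, with parameters in $[-B_n,B_n]$ and output clipped to $[-F_n,F_n]$. For a sufficiently large constant $C_0$,

$$C_0\log H_n\le L_n\lesssim1,\qquad 1\le B_n\le n^C,\qquad F_n\ge\|s^*\|_\infty,\qquad e^{F_n}\lesssim1.$$

**Assumption 4.8 (Bandwidth).** Both $h_n$ and $(nh_n)^{-1}$ tend to zero faster than every power of $1/\log n$, and $\sup_{|u|\ge\epsilon_n}K_{h_n}(u)\lesssim h_n^2$.

The first requirement is needed for a rate with unspecified logarithmic factors to be informative. The second holds if $K$ is supported in $[-1,1]$ and $h_n<\epsilon_n$. It also holds for the Gaussian kernel if $\epsilon_n\ge h_n\log n$.

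**Theorem 4.1 (Anonymous, 2027).** *Under Assumptions 4.1–4.8, with probability tending to one,*

$$\sup_{t\in\mathcal T_{\epsilon_n}}|\hat\mu(t)-\mu(t)|\lesssim\Big\{h_n^2+(nh_n)^{-1/2}+H_n^{-\beta/d}\Big\}^{q_\alpha}+\sqrt{\frac{h_nL_nH_n^2}{n}}.$$

Appendix A.3 proves the theorem. Appendix B supplies the change of coordinates needed only under version (b) of Assumption 4.1.

**Remark.** Take $h_n\asymp n^{-1/5}$, $L_n\asymp\log n$ and $H_n\asymp n^{3d/\{5(d+\beta)\}}$. If $\beta\ge2d$, then $H_n\lesssim n^{1/5}$ and $H_n^{-\beta/d}\lesssim n^{-2/5}$. For $\alpha\ge(m+3)/2$, this recovers the source's rate $n^{-2/5}$ up to logarithms. The case $\alpha=1$ gives uniform consistency for surfaces that are Lipschitz in the covariates.

## 5 Discussion

**Contribution.** The proof identifies the origin of each part of the rate. The threshold $(m+3)/2$ comes from the two derivatives in Taylor's formula and the square root of the polar Jacobian. The number of network parameters enters only through term III.

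**Limitation.** We could not compare our assumptions or our proof line by line with the source's appendix. Our comparison of methods is with the arguments cited in Sections 1 and 2.3. We do not optimize logarithmic factors, and we do not analyze the gradient algorithm used to compute $\hat s$.

## A Proofs

We use three standard results.

- **Extension** (Stein, 1970, Chapter VI). A $C^\alpha$ function on a ball or cube extends to $\mathbb R^m$ with its norm multiplied by at most a constant. After a smooth cutoff, the extension is supported in a fixed ball.
- **Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). Let $Z_i$ be independent, with $|Z_i|\le M$ and $n^{-1}\sum_i\mathbb EZ_i^2\le\sigma^2$. With probability at least $1-2e^{-y}$, their average is within $\sigma\sqrt{2y/n}+My/n$ of its mean.
- **Network approximation** (Schmidt-Hieber, 2020, Theorem 5). For each $s\in C^\beta([0,1]^d)$ there is a constant $C$ with the following property. For all integers $N\ge C$ and $j\ge1$, some ReLU network of width at most $CN$, depth at most $Cj$ and parameters in $[-1,1]$ is uniformly within $C(N2^{-j}+N^{-\beta/d})$ of $s$.

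### A.1 Proof of Proposition 3.1

We may assume $\|g\|_{C^\alpha}\le1$. We may also assume $\delta\le1/2$, since $|\nu(g)|\le2$.

*Band-limited functions.* For a unit vector $\gamma$ and $|b|\le1$, let $R_\gamma(b)=\int(\gamma^\top z-b)_+\,d\nu(z)$, so that $|R_\gamma|\le\delta$. For smooth $\Phi$ and $|y|\le1$, Taylor's formula reads

$$\Phi(y)=\Phi(-1)+\Phi'(-1)(y+1)_++\int_{-1}^1\Phi''(b)(y-b)_+\,db.\tag{2}$$

Take $\Phi(y)=e^{i\omega y}$ and $y=\gamma^\top z$, and integrate against $\nu$. Since $\nu(1)=0$, the transform $\hat\nu(\xi)=\int e^{i\xi^\top z}d\nu(z)$ satisfies

$$\hat\nu(\omega\gamma)=i\omega e^{-i\omega}R_\gamma(-1)-\omega^2\int_{-1}^1e^{i\omega b}R_\gamma(b)\,db.$$

By Plancherel's identity, the last integral has squared $L^2(d\omega)$ norm at most $4\pi\delta^2$. Polar coordinates therefore give, for $N\ge1$,

$$\int_{\|\xi\|_2\le N}|\hat\nu(\xi)|^2d\xi=\int_{\mathbb S^{m-1}}\int_0^N|\hat\nu(\omega\gamma)|^2\omega^{m-1}\,d\omega\,d\gamma\le CN^{m+3}\delta^2.$$

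Let $u$ be a Schwartz function whose Fourier transform is supported in $\|\xi\|_2\le N$. Fourier inversion, Cauchy–Schwarz and Plancherel yield

$$|\nu(u)|\le CN^{(m+3)/2}\,\delta\,\|u\|_{L^2}.\tag{3}$$

*Hölder functions.* Extend $g$ to $\mathbb R^m$ with support in a fixed ball. Fix a Schwartz function $\phi$ whose Fourier transform is supported in $\mathbb B$ and equals one near zero. Then $\phi$ has integral one, and all its other moments vanish. Put $g_j(z)=\int g(z-2^{-j}y)\phi(y)\,dy$.

The Taylor remainder of degree $\lceil\alpha\rceil-1$ of $g(z-2^{-j}y)$ about $z$ is at most $C2^{-j\alpha}\|y\|_2^\alpha$. As a function of $z$, it is supported in two balls of fixed radius. Integrating against $\phi$ gives

$$\|g-g_j\|_{L^\infty}+\|g-g_j\|_{L^2}\le C2^{-j\alpha}.$$

The pieces $u_0=g_0$ and $u_j=g_j-g_{j-1}$ thus have both norms at most $C2^{-j\alpha}$. Their frequencies lie in $\|\xi\|_2\le2^j$. Combining (3) with $|\nu(u_j)|\le2\|u_j\|_{L^\infty}$, we get

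$$|\nu(u_j)|\le C2^{-j\alpha}\min\{1,2^{j(m+3)/2}\delta\}\le C\delta^q,$$

because $\min\{1,y\}\le y^q$ and $q(m+3)/2\le\alpha$. Sum over $j\le J=\lceil\alpha^{-1}\log_2(1/\delta)\rceil$ and add $|\nu(g-g_J)|\le C\delta$. ∎

### A.2 Proof of Lemma 3.2

Divide $[-\Lambda,\Lambda]^k$ into at most $(3n\Lambda^2)^k$ cubes of side at most $1/(n\Lambda)$. Select a point of $\Theta$ in each cube that meets $\Theta$. Apply Bernstein's inequality at these points with $y=\log n+k\log(3n\Lambda^2)\le Ck\log\Lambda$, and take a union bound. Within a cube, the centered average changes by at most $2/n$. ∎

### A.3 Proof of Theorem 4.1

We drop the subscript $n$ and write

$$K_i=K_h(T_i-t),\qquad \eta=(nh)^{-1/2},\qquad r=h^2+\eta+H^{-\beta/d},\qquad\kappa=LH^2/n.$$

All bounds are uniform over $t\in\mathcal T_\epsilon$. Random bounds hold with probability tending to one.

**Preparation.** If $\|\varphi\|_{C^2(\mathcal T)}\lesssim1$, the usual kernel expansion gives

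$$\big|\mathbb E[K_h(T-t)\varphi(T)\mid X=x]-\varphi(t)p(t\mid x)\big|\lesssim h^2.\tag{4}$$

Indeed, the event $|T-t|\ge\epsilon$ contributes $\lesssim h^2$ by Assumption 4.8. On its complement, expand $\varphi\,p(\cdot\mid x)$ about $t$. The linear term cancels by symmetry, and the remainder contributes $\lesssim h^2$. The kernel mass missing from the constant term is at most $2\sup_{|u|\ge\epsilon}K_h(u)+\int u^2K_h(u)\,du\lesssim h^2$.

A network in $\mathcal S_n$ has at most $CLH^2$ parameters. Each layer enlarges activations and their perturbations by a factor of at most $CBH$. Hence the network is $(CBH)^{CL}$-Lipschitz jointly in its parameters and $t$. Also, $K_h$ is $Ch^{-2}$-Lipschitz. Every use of Lemma 3.2 below therefore has $\log\Lambda\lesssim1$ and gives a deviation $\lesssim\sigma\sqrt{k/n}+Mk/n$.

**Step 1: The minimized risk.** Define the smoothed propensity score and its weights by

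$$p_h(t\mid x)=\mathbb E[K_h(T-t)\mid X=x],\qquad w_i=\frac{K_i}{p_h(t\mid X_i)}.$$

Assumptions 4.5 and 4.6 give $1\lesssim p(t\mid x)\lesssim1$, and (4) gives $|p_h-p|\lesssim h^2$. Hence $1\lesssim p_h\lesssim1$ and $|\log p_h-\log p|\lesssim h^2$.

By construction, $\mathbb E[w_i\mid X_i]=1$. Thus the summands in

$$U=\sup_t\sup_{f\in\mathcal F\cup\{1\}}\Big|\frac1n\sum_i(w_i-1)f(X_i)\Big|$$

have mean zero. They depend on at most $m+2$ parameters. Since $0\le w_i\lesssim1/h$, we may take $M,\sigma^2\lesssim1/h$ in Lemma 3.2, which gives $U\lesssim\eta$. In particular, $\bar w=n^{-1}\sum_iw_i\in[1/2,2]$, so

$$\frac1n\sum_iK_i\lesssim1,\qquad\frac1n\sum_iK_ie^{s(X_i,t)}\gtrsim1\quad\text{for all }s\in\mathcal S_n.\tag{5}$$

The score $s_h=-\log p_h$ has weights $A_i^{s_h}=w_i/(n\bar w)$, and $\sum_i|A_i^{s_h}-w_i/n|=|1-\bar w|\le U$. Therefore $\widehat R(s_h)\le3U$.

The network approximation theorem, with $N\asymp H$ and $j=\lceil(1+\beta/d)\log_2N\rceil$, gives $s^\circ\in\mathcal S_n$ with $\|s^\circ-s^*\|_\infty\le CH^{-\beta/d}$. Here a bounded number of layers rescales the input, identity layers fill the depth, and clipping cannot increase the error. Since $s^*=\log c(t)-\log p$,

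$$a:=\sup_{x,t}|s^\circ(x,t)-\log c(t)-s_h(x,t)|\lesssim h^2+H^{-\beta/d}.$$

The factor $c(t)$ cancels on normalization, so $A_i^{s^\circ}\ge e^{-2a}A_i^{s_h}$. Both weight vectors sum to one, so their $\ell^1$ distance is at most $2(1-e^{-2a})\le4a$. By minimality,

$$\widehat R(\hat s)\le\widehat R(s^\circ)\le3U+8a\lesssim r.\tag{6}$$

**Step 2: Imbalance and sampling.** Apply Proposition 3.1 to

$$\nu=\sum_i\Big(A_i-\frac1n\Big)\delta_{\psi(X_i)},\qquad g=f^*(\psi^{-1}(\cdot),t),$$

where $\delta_z$ is the point mass at $z$. Under Assumption 4.1(b), apply Proposition B.2 instead. By (6) and $r\ge n^{-1/2}$, we obtain $|\mathrm I|\lesssim r^q$.

Lemma 3.2 with $Z_i(t)=f^*(X_i,t)$ gives $|\mathrm{II}|\lesssim n^{-1/2}\le\eta$.

**Step 3: Smoothing.** By (5), it suffices to bound the average of

$$Z_i(s,t)=K_ie^{s(X_i,t)}\{f^*(X_i,T_i)-f^*(X_i,t)\}$$

uniformly over $s\in\mathcal S_n$. Conditioning on $X_i$ and using (4) gives $|\mathbb EZ_i|\lesssim h^2$ and $\mathbb E[K_i(T_i-t)^2]\lesssim h^2$. Moreover,

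$$|Z_i|\lesssim K_i|T_i-t|\le C,\qquad\mathbb E[K_i^2(T_i-t)^2]\lesssim h.$$

Lemma 3.2 with $k\le CLH^2$, $M\lesssim1$ and $\sigma^2\lesssim h$ yields $|\mathrm{III}|\lesssim h^2+\sqrt{h\kappa}+\kappa$. If $\kappa\le h$, the last term is at most $\sqrt{h\kappa}$.

If $\kappa>h$, use $|\mathrm{III}|\lesssim n^{-1}\sum_iK_i|T_i-t|$ instead. This average has mean $\lesssim h$ by Cauchy–Schwarz. Lemma 3.2 with $k=1$ shows that it is $\lesssim h+\sqrt{h/n}+1/n\lesssim h\le\sqrt{h\kappa}$. In both cases,

$$|\mathrm{III}|\lesssim h^2+\sqrt{h\kappa}.$$

**Step 4: Noise.** Enlarge $\tau$ if necessary so that $\tau\ge1/\eta$, and set $\varepsilon_i'=\varepsilon_i1\{|\varepsilon_i|\le\tau\}$. By Assumption 4.3, $\varepsilon_i'=\varepsilon_i$ for all $i$ with probability tending to one. Since $\varepsilon_i$ is conditionally centered,

$$|\mathbb E[\varepsilon_i'\mid X_i,T_i]|\le\mathbb E[\varepsilon_i^2\mid X_i,T_i]/\tau\lesssim\eta.$$

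Condition on a design $(X_i,T_i)_{i\le n}$ satisfying (5). This fixes $\hat s$, so the functions $Z_i(t)=K_ie^{\hat s(X_i,t)}\varepsilon_i'$ are independent and indexed by $t$ alone. Their average has conditional mean $\lesssim\eta$ in absolute value. Lemma 3.2 applies with

$$k=1,\qquad\sigma^2\lesssim\frac1n\sum_iK_i^2\lesssim\frac1h,\qquad M\lesssim\frac\tau h\lesssim n\eta.$$

Together with (5), this gives $|\mathrm{IV}|\lesssim\eta$.

Finally, $h^2+\eta\le r\le r^q$ for large $n$. Adding the four terms of (1) gives $\sup_t|\hat\mu(t)-\mu(t)|\lesssim r^q+\sqrt{h\kappa}$. ∎

**Remark.** The proof applies unchanged to any subclass of $\mathcal S_n$, such as a sparse one, that contains a network within $CH^{-\beta/d}$ of $s^*$. It also allows an optimization error $\lesssim r$ in (6).

## B Smoothness in the Original Coordinates

This appendix is needed only under Assumption 4.1(b) with $\alpha>1$. In that case $f^*(\psi^{-1}(\cdot),t)$ need not be differentiable, so neither Proposition 3.1 nor the theorem of Park et al. applies to it with order $\alpha$. We show that the kinks of $\psi$ cost only logarithms.

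Write $a\preceq b$ for $a\le C\log^C(2+1/\delta)\,b$. For a difference $\nu$ of compactly supported probability measures, let

$$\|\nu\|_*=\sup_{\|\gamma\|_2=1,\ b\in\mathbb R}\Big|\int(\gamma^\top z+b)_+\,d\nu(z)\Big|.$$

Since $\nu(1)=0$, offsets larger than the radius of the support add nothing to the supremum. In particular, $\|\nu\|_*=\sup_{g\in\mathcal G}|\nu(g)|$ for measures on $\mathbb B$. We write $\pi_\#\nu$ for the image of $\nu$ under a map $\pi$. Both results below are trivial for $\delta>1/2$, so their proofs assume $\delta\le1/2$.

**Lemma B.1.** *Let $\nu$ be supported in a fixed ball, with $\|\nu\|_*\le\delta$. If $\pi$ is a vector-valued ReLU network of bounded size with bounded parameters, then $\|\pi_\#\nu\|_*\preceq\delta$.*

*Proof.* Let $u,w$ be affine functions with bounded coefficients. We first treat the median

$$\operatorname{med}(u,w,-w)=\tfrac12\operatorname{sign}(w)(|u+w|-|u-w|).$$

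Truncating the identity $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$ gives, uniformly on the ball,

$$\operatorname{med}(u,w,-w)=\frac{\operatorname{sign}(w)}\pi\int_\delta^{1/\delta}\frac{\cos\omega(u-w)-\cos\omega(u+w)}{\omega^2}\,d\omega+O(\delta).$$

The integrand equals $2\omega^{-2}\sin(\omega u)\sin(\omega w)$, which is $O(|w|)$. Put $\rho(\theta)=(\pi\theta)^{-1}1\{\delta^3\le|\theta|\le\delta^{-3}\}$. For $w\ne0$ and $\delta\le\omega\le1/\delta$, Dirichlet's integral gives

$$\operatorname{sign}(w)=\int\rho(\theta)\sin(\omega\theta w)\,d\theta+O(\delta^2/|w|).$$

Substituting this adds an error $O(\delta)$. Since $\rho$ is odd, the sine addition formula yields

$$\operatorname{med}(u,w,-w)=\frac1\pi\int\{\rho(\theta+1)-\rho(\theta-1)\}\,\Phi(u+\theta w)\,d\theta+O(\delta),\tag{7}$$

where $\Phi(y)=\int_\delta^{1/\delta}\omega^{-2}\sin(\omega y)\,d\omega$. This also holds where $w=0$, since both the median and the integral vanish there.

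We have $|\Phi'|\le2\log(1/\delta)$ and $|\Phi''(y)|\le\min\{1/\delta,2/|y|\}$. Taylor's formula (2), used on an interval of length $C\delta^{-3}$, therefore gives $|\nu(\Phi(u+\theta w))|\preceq(1+|\theta|)\delta$ for the values of $\theta$ in (7). Also,

$$\int(1+|\theta|)\,|\rho(\theta+1)-\rho(\theta-1)|\,d\theta\le C\log(1/\delta).$$

To see this, note that the range $|\theta|\le3$ contributes $O(\log(1/\delta))$. The difference is $O(\theta^{-2})$ for $3\le|\theta|\le\delta^{-3}-1$, and the two remaining intervals contribute $O(1)$. Hence $|\nu(\operatorname{med}(u,w,-w))|\preceq\delta$.

The same bound holds for the maximum of any three affine functions with bounded coefficients. After subtracting the mean of two of them, this follows from

$$2\max(u,w,-w)=u-\operatorname{med}(u,w,-w)+|w|+\tfrac12(|u+w|+|u-w|).$$

Finally, $(u+v_+)_+=\max(0,u,u+v)$ and $(u-v_+)_+=\max(0,u,v)-v_+$. So for affine $v$ with bounded coefficients, the image of $\nu$ under $z\mapsto(z,v(z)_+)$ has $\|\cdot\|_*\preceq\delta$. Append the units of the network one at a time in this way, and then apply its affine output map. ∎

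**Proposition B.2.** *For $\nu$ and $\delta$ as in Proposition 3.1, and $\|f\|_{C^\alpha([-1,1]^m)}\le1$, we have $|\nu(f\circ\psi^{-1})|\preceq\delta^q$.*

*Proof.* Put $g=f\circ\psi^{-1}$. We first reduce to measures supported in one of the $2m$ convex cones $\{\pm z_i=\|z\|_\infty\}$.

For $v\in V=\{-1,0,1\}^m\setminus\{0\}$, let

$$\lambda_v(z)=\Big(\min_{i:v_i\ne0}v_iz_i-\max_{i:v_i=0}|z_i|\Big)_+,\qquad\max\emptyset=0.$$

This is the length of the set of $y>0$ for which $(\operatorname{sign}(z_i)1\{|z_i|>y\})_i=v$. Hence $z=\sum_v\lambda_v(z)v$, and all $v$ with $\lambda_v(z)>0$ lie in a common cone.

For $U\subseteq V$, put $\pi_U(z)=\sum_{v\in U}\lambda_v(z)v$. This is a fixed ReLU network. It does not increase the absolute value of any coordinate, so it maps $\mathbb B$ into $\mathbb B$. By inclusion–exclusion,

$$g(z)=\sum_{S\subseteq V}\sum_{U\subseteq S}(-1)^{|S\setminus U|}g(\pi_U(z)).$$

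The inner sum vanishes whenever $\lambda_v(z)=0$ for some $v\in S$. We may thus keep only the sets $S$ contained in one cone, and then each $\pi_U$ maps into that cone. By Lemma B.1 and symmetry, it suffices to treat $\nu$ supported in $D=\mathbb B\cap\{z_1=\|z\|_\infty\}$.

On $D\setminus\{0\}$ we have $g(z)=f(z\|z\|_2/z_1)$, so only the singularity at the origin remains. Subtract a constant so that $f(0)=0$, and extend $f$ to $\mathbb R^m$. Choose a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{j\ge0}\chi(2^jy)=1$ for $0<y\le1$. Define

$$G_j(y)=\chi(y_1)\,f(2^{-j}y\|y\|_2/y_1),$$

taken to be zero where $\chi(y_1)=0$. Since $f(0)=0$ and $q\le\min\{1,\alpha\}$, we have $\|G_j\|_{C^\alpha([-2,2]^m)}\le C2^{-jq}$.

Let $c_j(z)$ be $2^jz$ with each coordinate clipped to $[-2,2]$. On $D$, clipping occurs only when $2^jz_1>2$, and then $G_j(c_j(z))=G_j(2^jz)=0$. Therefore $g=\sum_{j\ge0}G_j\circ c_j$ on $D$.

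The networks $2^{-j}c_j$ have uniformly bounded size and parameters, so Lemma B.1 gives $\|(c_j)_\#\nu\|_*\preceq2^j\delta$. Extend $G_j$ and apply Proposition 3.1 on the ball of radius $2\sqrt m$, by rescaling. This gives

$$|\nu(G_j\circ c_j)|\preceq2^{-jq}(2^j\delta)^q=\delta^q.$$

Sum this bound over $j\le\log_2(1/\delta)$. The remaining terms have total supremum norm at most $C\delta^q$. ∎
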